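\documentclass[1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\Newt}{Newt}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for the size of globally identifiable reparametrizations of ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ODE model whose parameters are identifiable only up to finitely many values can sometimes be replaced by a model with the same input-output equations and globally identifiable parameters. For polynomial models with one state, an algorithm of Falkensteiner, Ovchinnikov and Sendra does this without raising the degree. We show that, in higher dimension, the new model may exist and yet be too large to write down. We construct polynomial models with $n+3$ states, degree at most five, $13n+17$ monomials and small integer constants that have a globally identifiable polynomial reparametrization. Every such reparametrization, with any number of unconstrained states, has degree and number of monomials greater than $2^{2^n}$. Already for three states and degree four, there is no bound independent of the numerical constants, and for these models we find the least number of monomials in the output exactly. For a second family, with $d$ states, degree $d^2+d$ and $(d+1)^2$ monomials, even rational reparametrizations need at least $4^{d-1}/d$ monomials when written as quotients of expanded polynomials.
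\end{abstract}

\end{frontmatter}

\section{Introduction}

A parameter of an ODE model is globally identifiable if the inputs and outputs determine its value, and locally identifiable if they leave finitely many values~\cite{HOPY}. In the second case, a fit to the data may return any of these values. One remedy is to pass to another model with the same input-output (IO) equations whose coefficients lie in the field $\FF$ of identifiable functions. Such a model is called an $\FF$-realization. It is useful only if its size is comparable to that of the original.

The reparametrization methods in~\cite{OPPS,MOS} prescribe the support of the new model or of its Lie derivatives. Falkensteiner, Ovchinnikov and Sendra~\cite{FOS} removed this restriction by using witness varieties. They gave algorithms for rational and polynomial $\FF$-realizations of first-order IO-equations, and applied the approach to models of higher order. They observe in~\cite[Section~4.3]{FOS} that their first-order algorithms keep the degrees of the right-hand sides but may change the supports. In their higher-order examples the change of states is affine-linear, so the degree does not grow there either.

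For parametrizations without dynamics, Schicho~\cite{Schicho} proved that the least degree of a proper parametrization of a surface varies by a factor of at most two among the ground fields over which one exists. Tabera~\cite{Tabera} pointed out that the polynomials used to construct a witness variety can have very many terms, which is a cost of that particular method. To our knowledge, no superpolynomial lower bound has been proved for the size of all $\FF$-realizations of a model.

In this paper, we prove such bounds. Our main result, Theorem~\ref{thm:main}, concerns explicit polynomial models $\Sigma_{\lambda,n}$ with $n+3$ states, degree at most five, $13n+17$ monomials and a numerical constant $\lambda\ne0$. They have two parameters, and only the sign of one of them cannot be identified. Put $\Lambda=\lambda^{2^n}$. A polynomial $\FF$-realization exists if and only if $\Lambda$ is a positive integer. In that case, its first output has degree at least $2\Lambda$, and the least possible number of monomials in this output is exactly
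\[
\binom{\Lambda+2}{2}.
\]
The new model may have any number of states, it need not be observable, and nothing is assumed about how it is found. For $\lambda=2$, the bounds are doubly exponential in $n$, and even a straight-line program for the new model has exponential length. So no extension of \cite[Algorithm~3]{FOS} that finds a polynomial $\FF$-realization whenever one exists can run in polynomial time.

The models $\Sigma_{\lambda,n}$ have small rational $\FF$-realizations. Theorem~\ref{thm:rational} shows that denominators do not always help. It gives models for which a linear change of states achieves global identifiability, while every rational $\FF$-realization, written in expanded form, has exponentially many monomials.

The paper is organized as follows. Section~\ref{sec:prel} fixes the terminology and proves a bound for the number of monomials in a multiple of a power. Section~\ref{sec:poly} treats polynomial realizations. For one state, the support grows by a factor less than two (Proposition~\ref{prop:one}). For two states, the degree of observable realizations is already unbounded (Proposition~\ref{prop:two}). The main theorem follows. Section~\ref{sec:rational} treats rational realizations.

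\section{Preliminaries}\label{sec:prel}

Let $\mathbf{c}$ be a tuple of parameters, $\KK=\CC(\mathbf{c})$, and $\CC\subseteq\LL\subseteq\KK$ a field. A \emph{model over $\LL$} is a system
\[
\Sigma=\begin{cases}\bx'=\mathbf{f}(u,\bx),\\ \mathbf{y}=\bg(u,\bx)\end{cases}
\]
with states $\bx$, input $u$, outputs $\mathbf{y}$, and right-hand sides in $\LL(u,\bx)$. It is \emph{polynomial} if the right-hand sides lie in $\LL[u,\bx]$. \emph{Degree} means total degree in the states, and \emph{monomials} are monomials in $u$ and the states. Thus an element of $\LL$ counts as a single coefficient, however complicated it is.

\subsection{Identifiability and realizations}

Braces denote rings of differential polynomials, and angle brackets denote generated differential fields. We make $\KK(\bx)\langle u\rangle$ a differential field by means of the Lie derivative
\[
\LD=\sum_i f_i\frac{\partial}{\partial x_i}+\sum_{j\ge0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}}.
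\]

\begin{definition}
The \emph{IO-ideal} of $\Sigma$ is the kernel of the differential homomorphism $\KK\{u,\mathbf{y}\}\to\KK(\bx)\langle u\rangle$ with $\mathbf{y}\mapsto\bg$. The IO-equations are its characteristic presentation. The \emph{field of IO-identifiable functions} $\FF$ is the smallest field between $\CC$ and $\KK$ over which this ideal can be generated.
\end{definition}

\begin{definition}
An \emph{$\FF$-realization} of $\Sigma$ is a model over $\FF$, with any number of states, that has the same IO-ideal as $\Sigma$. A model is \emph{observable} if $\KK\langle u,\bg\rangle=\KK(\bx)\langle u\rangle$. Its \emph{observation field} is $\OO=\CC\langle u,\bg\rangle\cap\KK(\bx)$.
\end{definition}

The elements of $\OO$ are the functions of states and parameters that can be recovered from one generic experiment~\cite{DPR}. In all models constructed below, $\FF\subseteq\OO$, so the coefficients of an $\FF$-realization are globally identifiable in this sense too.

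If the right-hand sides are polynomial in $u$, we define derivations $D_j$ by $\LD\phi=\sum_j u^jD_j\phi$ for $\phi\in\KK(\bx)$. The next lemma is essentially known; see \cite[Theorem~4.1]{DPR} and \cite[Theorem~3.5]{FPS}. We include a proof because we allow any number of states.

\begin{lemma}\label{lem:compare}
Let $\Sigma$ have right-hand sides in $\LL(\bx)[u]$.
\begin{enumerate}
\item The field $\OO$ contains the coefficients of $\bg$ with respect to $u$ and is stable under every $D_j$.
\item Suppose that $\OO=\LL(\bx)$. Then $\Sigma$ is observable and $\FF=\LL$. For every $\FF$-realization, with states $\bz$, there is an embedding $\FF(\bx)\subseteq\FF(\bz)$ over $\FF$ under which the outputs and the Lie derivatives of the two models agree. If the realization is polynomial, each $D_j$ extends to a derivation of $\FF(\bz)$ that preserves $\FF[\bz]$. If it is observable, $\FF(\bx)=\FF(\bz)$.
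\end{enumerate}
\end{lemma}

\begin{proof}
Write $\partial_j=\partial/\partial u^{(j)}$. In every model,
\begin{equation}\label{eq:comm}
\partial_{j-1}=\partial_j\LD-\LD\partial_j\qquad(j\ge1).
\end{equation}

(1) The field $E=\CC\langle u,\bg\rangle$ is finitely generated over $\CC\langle u\rangle$, since $\KK(\bx)\langle u\rangle$ is. For large $j$, the derivation $\partial_j$ kills a finite set of generators and so preserves $E$. By~\eqref{eq:comm}, so does $\partial_0$. By Taylor's formula, $E$ then contains the coefficients of each of its elements that lies in $\KK(\bx)[u]$. Apply this to $\bg$, and to $\LD\phi$ for $\phi\in\OO$.

(2) Observability and $\FF\subseteq\LL$ are immediate. Let $I$ be the IO-ideal and $\gamma\in\LL$. Since $\gamma\in E$, there are $A,B\in\CC\{u,\mathbf{y}\}$ with $B\gamma-A\in I$ and $B\notin I$. As $I$ is generated over $\FF$, the elements $1$ and $\gamma$ cannot be linearly independent over $\FF$. Hence $\FF=\LL$.

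Equality of the IO-ideals gives a differential embedding
\[
\iota\colon\FF(\bx)\langle u\rangle=\FF\langle u,\bg\rangle\longrightarrow\FF(\bz)\langle u\rangle
\]
over $\FF\langle u\rangle$ that sends outputs to outputs. For large $j$, the derivation $\partial_j$ kills $\iota(\bx)$ and so commutes with $\iota$. By~\eqref{eq:comm}, all $\partial_j$ commute with $\iota$. Therefore $\iota(x_i)\in\FF(\bz)$.

If the realization is polynomial, the coefficient of $u^j$ in its vector field extends $D_j$. If it is observable, $\KK(\bx)\langle u\rangle=\KK(\bz)\langle u\rangle$. Then $\FF(\bx)=\FF(\bz)$, because $\KK\langle u\rangle$ and $\FF(\bz)$ are linearly disjoint over $\FF$.
\end{proof}

\subsection{Technical preparation: counting monomials}

Let $k$ be a field of characteristic zero and $\bz=(z_1,\ldots,z_N)$. For an irreducible $\pi\in k[\bz]$, we write $\nu_\pi$ for the order of vanishing along $\pi$. If $D$ is a derivation of $k[\bz]$ and $0\ne\phi\in k(\bz)$, the product rule shows that
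\begin{equation}\label{eq:log}
\frac{D\phi}{\phi}-\nu_\pi(\phi)\frac{D\pi}{\pi}\quad\text{has no pole along }\pi.
\end{equation}

The Newton polytope $\Newt(f)$ of $f\in k[\bz]$ is the convex hull of its exponent vectors. A weight $\omega\in\ZZ^N$ gives $z_i$ the degree $\omega_i$. We write $\deg_\omega f$ for the largest degree of a monomial of $f$, and $f_\omega$ for the sum of the terms of that degree. For fractions, $\deg_\omega(f/g)=\deg_\omega f-\deg_\omega g$. Factors of a nonzero $\omega$-homogeneous polynomial are $\omega$-homogeneous. We put $\theta_\omega=\sum_i\omega_iz_i\,\partial/\partial z_i$.

Haj\'os~\cite{Hajos} proved that a nonzero univariate polynomial with a nonzero root of multiplicity $m$ has at least $m+1$ terms. We combine his differentiation argument with an induction on faces. For related bounds on powers and multiples, see~\cite{Schinzel,FSTW}.

\begin{lemma}\label{lem:hajos}
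Let $f,g\in k[\bz]$ be nonzero and $r=\dim\Newt(f)$. For every $m\ge0$, the polynomial $f^mg$ has at least $\binom{m+r}{r}$ monomials.
\end{lemma}

\begin{proof}
We use induction on $m+r$. The cases $m=0$ and $r=0$ are trivial. Otherwise, choose $\omega$ such that $\Newt(f_\omega)$ is a facet of $\Newt(f)$, so that it has dimension $r-1$. Let $H=f^mg$. By induction, $H_\omega=f_\omega^mg_\omega$ has at least $\binom{m+r-1}{r-1}$ monomials.

The other monomials of $H$ are exactly those of $\theta_\omega H-(\deg_\omega H)H$. This polynomial is divisible by $f^{m-1}$. It is nonzero because $f$, and hence $H$, is not $\omega$-homogeneous. By induction, it has at least $\binom{m+r-1}{r}$ monomials. The two bounds add up to $\binom{m+r}{r}$.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $0\ne f\in k[\bz]$, and let $\phi_1,\ldots,\phi_s\in k(\bz)$ be algebraically independent over $k$. Suppose that, whenever $f$ is $\omega$-homogeneous, every $\phi_i$ is $\omega$-homogeneous of degree zero. Then $\dim\Newt(f)\ge s$.
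\end{lemma}

\begin{proof}
The weights for which $f$ is homogeneous form a lattice of rank $N-\dim\Newt(f)$. A basis of this lattice gives derivations $\theta_\omega$ that are linearly independent over $k(\bz)$ and kill all $\phi_i$. The Jacobian matrix of the $\phi_i$ has rank $s$, so there are at most $N-s$ such derivations.
\end{proof}

\section{Size of polynomial realizations}\label{sec:poly}

\subsection{One state}

The change of state in \cite[Algorithm~3]{FOS} is affine-linear and so keeps the degree. The support can be controlled as well, by a theorem of Lakshman and Saunders~\cite{LS}. It states that, in characteristic zero, if $p$ is a univariate polynomial and $t\le(\deg p+1)/2$, then there is at most one $\beta$ for which $p$ has at most $t$ terms in powers of $z-\beta$.

\begin{proposition}\label{prop:one}
Suppose that a substitution $x=\alpha(z-\beta)$, with $\alpha,\beta\in\overline{\KK}$ and $\alpha\ne0$, turns a polynomial model with one state and $s\ge1$ monomials into a model over $\FF$. Then some such substitution gives a model over $\FF$ with fewer than $2s$ monomials.
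\end{proposition}

\begin{proof}
If $\beta\in\FF$, take $z-\beta$ as the state, which leaves the support unchanged. Otherwise, an automorphism of $\overline{\KK}$ over $\FF$ sends $\beta$ to some $\beta^*\ne\beta$. Let $p\in\FF[z]$ be a nonzero coefficient, with respect to $u$, of a new right-hand side. Let $t$ be the number of terms in the corresponding old coefficient. Then $p$ has $t$ terms in powers of $z-\beta$, and also in powers of $z-\beta^*$. Hence $\deg p+1<2t$.
\end{proof}

\subsection{Two states}

For a positive integer $m$, let
\[
G(a)=a(1-a^2)\left(m-\left(m+\tfrac12\right)a^2\right).
\]
Since $G(1)=0$ and $G'(1)=1$, the following model, with one parameter $c$, is polynomial of degree eight:
\begin{equation}\label{eq:two}
\begin{cases}
x_1'=1,\\
x_2'=\bigl(G(1+x_1x_2)-x_1x_2\bigr)/x_1^2,\\
y_1=x_1,\qquad y_2=c(1+x_1x_2).
\end{cases}
\end{equation}

\begin{proposition}\label{prop:two}
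The model~\eqref{eq:two} is observable, and $\FF=\CC(c^2)$. It has an observable polynomial $\FF$-realization. In every observable polynomial $\FF$-realization, $y_2$ has degree at least $m$.
\end{proposition}

\begin{proof}
Put $h=c^2$ and $H(a)=cG(a/c)\in\CC(h)[a]$. In the birational coordinates $y_1,y_2$, the model reads $y_1'=1$, $y_2'=H(y_2)/y_1$. Repeated differentiation shows that $H(y_2),H'(y_2),\ldots$ lie in $\OO$. So do the coefficients of $H$, and therefore $h$. Thus $\OO=\CC(h,y_1,y_2)$, and Lemma~\ref{lem:compare} applies. Since $H(a)-ma$ is divisible by $a^3$, the substitution $y_1=z_1$, $y_2=z_1^mz_2$ gives an observable polynomial $\FF$-realization.

Now take any such realization. Then $y_1,y_2\in\FF[\bz]$ and $\FF(\bz)=\FF(y_1,y_2)$. Let $\pi$ be an irreducible factor of $y_1$. From $D_0y_1=1$, we get $\nu_\pi(y_1)=1$ and $\pi\nmid D_0\pi$. If $\pi\mid y_2$, then~\eqref{eq:log} and
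\[
\frac{D_0y_2}{y_2}=\frac{H(y_2)}{y_2}\cdot\frac{D_0y_1}{y_1}
\]
give $\nu_\pi(y_2)=m$, and we are done.

Suppose that no such $\pi$ divides $y_2$. Each of them divides $y_1D_0y_2=H(y_2)$, so $h$ is a square modulo $\pi$. Hence, up to a constant, $\pi$ is a product of two conjugate factors over $\FF(c)$. It follows that $y_1=\gamma(A^2-hB^2)$ with $\gamma\in\FF$ and $A,B\in\FF(y_1,y_2)$. But $h$ is not a square in $\FF(y_2)$, so $A^2-hB^2$, as a rational function of $y_1$ and $y_2$, has even order at $y_1=0$. This is a contradiction.
\end{proof}

The last step needs observability. With one more state and one more parameter, we can bound all polynomial realizations.

\subsection{Three or more states}

\subsubsection{The models}

Let $\KK=\CC(b,c)$ and $h=c^2$. Fix $\lambda\in\CC\setminus\{0\}$ and an integer $n\ge0$. Put
\[
\Lambda=\lambda^{2^n},\qquad v_0=\lambda,\qquad e_i=n+1-i,
\]
\[
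\rho=-(1-cu)\,x_1-b(1+cu)\,x_2(1+x_1x_2).
\]
We consider the model with states $x_1,x_2,x_3,v_1,\ldots,v_n$ given by
\[
\Sigma_{\lambda,n}=
\begin{cases}
x_1'=(1-cu)\,x_1^2+b(1+cu)(1+x_1x_2)^2,\\
x_2'=1-cu,\\
x_3'=\rho\,v_nx_3,\\
v_i'=e_i\,\rho\,(v_i-v_{i-1}^2),&1\le i\le n,\\
y_0=x_3,\qquad y_i=v_i,&1\le i\le n.
\end{cases}
\]
It is affine in $u$, has $13n+17$ monomials, and has degree at most five. For $n=0$, it has three states, one output and degree four.

The construction rests on two classical facts. An affine quadric surface such as the sphere has a polynomial parametrization over $\CC$, and it has none over a field for which its conic at infinity has no point. Here $x_1,x_2$ are polynomial coordinates over $\KK$ on such a quadric. A polynomial $\FF$-realization must therefore map to the quadric with poles. We will see that $y_0$ vanishes to order $\Lambda$ along each pole. The states $v_i$ produce this exponent by repeated squaring.

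\subsubsection{Technical results: identifiability and existence}

\begin{lemma}\label{lem:stereo}
The model $\Sigma_{\lambda,n}$ is observable, and $\FF=\CC(b,h)$. A birational change of states turns it into
\begin{equation}\label{eq:stereo}
w_0'=1,\qquad w_1'=u,\qquad x_3'=\frac{q'}{q}\,v_nx_3,\qquad v_i'=e_i\frac{q'}{q}\,(v_i-v_{i-1}^2),
\end{equation}
with the same outputs, where $q=1-bw_0^2+bhw_1^2$. The observation field is $\FF(w_0,w_1,x_3,v_1,\ldots,v_n)$.
\end{lemma}

\begin{proof}
Define stereographic coordinates $w_0,w_1$ by
\[
w_0-cw_1=x_2,\qquad b(w_0+cw_1)=\frac{x_1}{1+x_1x_2}.
\]
Then $q=1/(1+x_1x_2)$ and $x_1=b(w_0+cw_1)/q$, so the change is birational. We have $x_2'=1-cu$ and
\[
\left(\frac{x_1}{1+x_1x_2}\right)'=\frac{x_1'-x_1^2x_2'}{(1+x_1x_2)^2}=b(1+cu).
\]
Hence $w_0'=1$ and $w_1'=u$. Differentiating $q=1-b(w_0+cw_1)(w_0-cw_1)$ gives $q'/q=\rho$. This proves~\eqref{eq:stereo}.

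Put $r_j=D_jq/q$ for $j=0,1$, that is,
\begin{equation}\label{eq:r}
r_0=-\frac{2bw_0}{q},\qquad r_1=\frac{2bhw_1}{q}.
\end{equation}
By Lemma~\ref{lem:compare}(1), the field $\OO$ contains $x_3$, the $v_i$, the functions $r_j=D_jx_3/(v_nx_3)$, and
\[
D_0r_0+r_0^2=-\frac{2b}{q},\qquad D_1r_1+r_1^2=\frac{2bh}{q}.
\]
Taking quotients, we find $w_0,w_1,h,q/b\in\OO$. Finally, $1/b=q/b+w_0^2-hw_1^2\in\OO$. Now apply Lemma~\ref{lem:compare}(2) to~\eqref{eq:stereo}.
\end{proof}

\begin{lemma}\label{lem:exists}
If $\Lambda$ is a positive integer, then $\Sigma_{\lambda,n}$ has an observable polynomial $\FF$-realization with states $w_0,w_1,\zeta_0,\ldots,\zeta_n$ in which $y_0=q^\Lambda\zeta_0$.
\end{lemma}

\begin{proof}
We first linearize the equations for the $v_i$, as in Poincar\'e's normal form. Let $\Theta=\sum_{j=1}^n e_jT_j\,\partial/\partial T_j$. Every monomial in $T_1,\ldots,T_{i-1}$ is an eigenvector of $\Theta$, with eigenvalue zero or greater than $e_i$. So $e_i-\Theta$ is invertible on $\CC[T_1,\ldots,T_{i-1}]$, and we can define polynomials
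\[
p_0=\lambda,\qquad p_i=T_i+e_i(e_i-\Theta)^{-1}\bigl(p_{i-1}^2\bigr).
\]
They satisfy $\Theta p_i=e_i(p_i-p_{i-1}^2)$ and $p_i(0)=\lambda^{2^i}$.

Put $P_i=p_i(q^{e_1}\zeta_1,\ldots,q^{e_i}\zeta_i)$. The substitution $v_i=P_i$, $x_3=q^\Lambda\zeta_0$ is triangular and birational. It transforms~\eqref{eq:stereo} into
\[
\begin{cases}
w_0'=1,\qquad w_1'=u,\\
\zeta_0'=2b(huw_1-w_0)\,\zeta_0\,(P_n-\Lambda)/q,\\
\zeta_i'=0,&1\le i\le n,\\
y_0=q^\Lambda\zeta_0,\qquad y_i=P_i,&1\le i\le n.
\end{cases}
\]
This model is polynomial, because $p_n(0)=\Lambda$ and all $e_i$ are positive.
\end{proof}

\subsubsection{Main theorem}

\begin{theorem}\label{thm:main}
The model $\Sigma_{\lambda,n}$ has a polynomial $\FF$-realization if and only if $\Lambda=\lambda^{2^n}$ is a positive integer. In every polynomial $\FF$-realization, with any number of states, the output $y_0$ has degree at least $2\Lambda$ and at least $\binom{\Lambda+2}{2}$ monomials. The bound on monomials is attained by an observable realization with $n+3$ states, in which $y_0$ has degree $2\Lambda+1$.
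\end{theorem}

\begin{proof}
Existence and the last assertion follow from Lemma~\ref{lem:exists}.

Conversely, take a polynomial $\FF$-realization with states $\bz$, and put $R=\FF[\bz]$. By Lemmas~\ref{lem:compare} and~\ref{lem:stereo}, we may regard $w_0,w_1,x_3,v_1,\ldots,v_n$ as algebraically independent elements of $\FF(\bz)$. The outputs $x_3,v_1,\ldots,v_n$ lie in $R$. The derivations $D_0,D_1$ preserve $R$ and satisfy
\begin{equation}\label{eq:D}
D_jw_i=\delta_{ij},\qquad \frac{D_jx_3}{x_3}=v_nr_j,\qquad D_jv_i=e_ir_j(v_i-v_{i-1}^2).
\end{equation}
Let $f\in R$ be the least common denominator of $r_0$ and $r_1$.

We will use that the form $X^2-bY^2+bhZ^2$ has no nontrivial zero over any purely transcendental extension of $\FF$. Indeed, after clearing denominators, $X,Y,Z$ are polynomials over $\CC$ in $b$, $h$ and further variables. The exponents of $(b,h)$ in the leading monomials of the three summands are congruent to $(0,0)$, $(1,0)$ and $(1,1)$ modulo $2$. So the nonzero summands cannot cancel.

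\smallskip
\emph{Step 1: $\dim\Newt(f)\ge2$.}
Write $w_j=W_j/W$ with $W,W_0,W_1\in R$, and put $Q=W^2-bW_0^2+bhW_1^2$. For any weight $\omega$, apply the preceding paragraph to the components of $W,W_0,W_1$ in the largest $\omega$-degree that occurs among them. This gives
\[
\deg_\omega Q=2\max(\deg_\omega W,\deg_\omega W_0,\deg_\omega W_1).
\]
By~\eqref{eq:r}, $r_j$ is a constant multiple of $WW_j/Q$. Hence $\deg_\omega r_j\le0$ for every $\omega$.

Suppose that $f$ is $\omega$-homogeneous. The inequalities for $\omega$ and $-\omega$ show that every monomial of the polynomial $fr_j$ has $\omega$-degree equal to $\deg_\omega f$. So $r_j$ is $\omega$-homogeneous of degree zero. The functions $r_0,r_1$ are algebraically independent over $\FF$, because $r_1/r_0=-hw_1/w_0$ and $r_0$ is a nonconstant rational function of $w_0$ over $\FF(w_1/w_0)$. The claim follows from Lemma~\ref{lem:dim}.

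\smallskip
\emph{Step 2: along every irreducible factor $\pi$ of $f$, the functions $w_0,w_1$ have no pole, and $\nu_\pi(q)=\nu_\pi(f)=1$.}
Choose $j$ such that $r_j=D_jq/q$ has a pole along $\pi$. By~\eqref{eq:log}, we have $\pi\nmid D_j\pi$ and $\nu_\pi(q)\ne0$. The same formula shows that all poles of $r_0$ and $r_1$ are simple, so $\nu_\pi(f)=1$.

If $\nu_\pi(w_i)<0$, then~\eqref{eq:log} gives $\nu_\pi(D_jw_i)=\nu_\pi(w_i)-1<0$, contrary to~\eqref{eq:D}. So $w_0$ and $w_1$ have no pole, and $\nu_\pi(q)>0$. Since $q=1-bw_0^2+bhw_1^2$ vanishes along $\pi$, one of $w_0,w_1$ does not. Then one of $D_0q=-2bw_0$ and $D_1q=2bhw_1$ does not vanish along $\pi$. This forces $\nu_\pi(q)=1$.

\smallskip
\emph{Step 3: $\nu_\pi(x_3)=\Lambda$ for every such $\pi$.}
Keep $j$ as in Step~2. Since $D_jv_i\in R$ and $r_j$ has a pole, \eqref{eq:D} gives $v_i\equiv v_{i-1}^2\pmod\pi$ for $1\le i\le n$. Thus $v_n\equiv\Lambda\pmod\pi$. Multiply the identity $D_jx_3/x_3=v_nD_jq/q$ by $\pi/D_j\pi$ and reduce modulo $\pi$. By~\eqref{eq:log}, the result is $\nu_\pi(x_3)=\Lambda\,\nu_\pi(q)=\Lambda$.

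\smallskip
\emph{Step 4: conclusion.}
By Step~1, $f$ is not constant. By Steps~2 and~3, the nonzero number $\Lambda$ is a positive integer, and $f^\Lambda$ divides $y_0=x_3$. Step~1 and Lemma~\ref{lem:hajos} show that $y_0$ has at least $\binom{\Lambda+2}{2}$ monomials.

If $f$ had degree one, the fraction field of $R/(f)$ would be purely transcendental over $\FF$. By Step~2, the form $X^2-bY^2+bhZ^2$ would have the zero $(1,w_0,w_1)$ over this field, which is impossible. Hence $\deg f\ge2$ and $\deg y_0\ge2\Lambda$.
\end{proof}

\begin{corollary}\label{cor:double}
The model $\Sigma_{2,n}$, whose numerical constants are integers of magnitude $O(n)$, has a polynomial $\FF$-realization. In every such realization, $y_0$ has degree at least $2^{2^n+1}$ and more than $2^{2^{n+1}-1}$ monomials. Every straight-line program that computes $y_0$ from the states and arbitrary constants in $\FF$, using $+$, $-$ and $\times$, has more than $2^n$ multiplications.
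\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\Lambda=2^{2^n}$. A program with $\ell$ multiplications computes only polynomials of degree at most $2^\ell$.
\end{proof}

\subsubsection{Examples}

\begin{example}
Let $n=0$. The model has three states and $17$ monomials for every $\lambda\ne0$. If $\lambda$ is a positive integer, Lemma~\ref{lem:exists} gives
\[
\begin{cases}
w_0'=1,\qquad w_1'=u,\qquad \zeta_0'=0,\\
y_0=\zeta_0\,(1-bw_0^2+bhw_1^2)^\lambda.
\end{cases}
\]
For $\lambda=1000$, this output has $501\,501$ monomials, and no polynomial $\FF$-realization has fewer. If $\lambda$ is not a positive integer, there is no polynomial $\FF$-realization. So, even for a fixed support, existence cannot be expressed by finitely many polynomial equations and inequations in the numerical constants.
\end{example}

\begin{example}
The model $\Sigma_{2,6}$ has nine states and $95$ monomials. The sign ambiguity in $c$ can be removed within the class of polynomial models, but only by a model with more than $2^{127}$ monomials.
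\end{example}

\begin{remark}
As in~\cite{FOS}, the states of a realization are unconstrained. Adding a state $s=1/q$ to~\eqref{eq:stereo} gives a small polynomial system over $\FF$. However, it describes $\Sigma_{\lambda,n}$ only together with the constraint $sq=1$, and without this constraint it has a different IO-ideal.
\end{remark}

\section{Size of rational realizations}\label{sec:rational}

We now allow denominators. The ambiguity in the next family is a permutation of rate constants, as in the SEIR and bilinear examples of~\cite{FOS}. Let $d\ge2$, $m\ge1$, $M=(d+1)m$ and $\KK=\CC(c_1,\ldots,c_d)$, and consider
\[
\Gamma_{d,m}=
\begin{cases}
x_i'=u-c_ix_i,\qquad 1\le i\le d,\\[1mm]
y=(x_1\cdots x_d)^m+\displaystyle\sum_{j=1}^d u^j\sum_{i=1}^d c_i^{\,j-1}x_i^M.
\end{cases}
\]
This model has $(d+1)^2$ monomials and degree $M$.

\begin{theorem}\label{thm:rational}
The model $\Gamma_{d,m}$ is observable, and $\FF$ is the field of symmetric functions of $c_1,\ldots,c_d$.
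\begin{enumerate}
\item A linear change of states gives a polynomial $\FF$-realization whose output has at most $(d+1)\binom{M+d-1}{d-1}$ monomials.
\item Take any rational $\FF$-realization, with any number of states $\bz$. Write its output as $A/B$ with $A,B\in\FF[u,\bz]$, not necessarily coprime. Then $A$ has at least $\binom{m+d-1}{d-1}$ monomials.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\LL$ be the field of symmetric functions, and put $w_j=\sum_i c_i^{\,j-1}x_i$ for $j\ge1$. By Vandermonde's determinant, $\mathbf{w}=(w_1,\ldots,w_d)$ is a system of linear coordinates. These coordinates are fixed when the symmetric group permutes the $c_i$ and the $x_i$ simultaneously. So the ring of invariants in $\KK[u,\bx]$ is $\LL[u,\mathbf{w}]$. It contains $y$ and all $w_j'$, and thus the model in the states $\mathbf{w}$ is polynomial over $\LL$. Each of the $d+1$ coefficients of $y$ with respect to $u$ is a form in $\mathbf{w}$ of degree at most $M$. This gives the count in~(1).

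The field $\OO$ contains $\sum_i x_i^M$ and is stable under $D_1=\sum_i\partial/\partial x_i$, so it contains $w_1$. Since $D_0w_j=-w_{j+1}$, it contains every $w_j$. The sequence $(w_j)$ satisfies the linear recurrence with characteristic polynomial $\prod_i(T-c_i)$, and
\[
\det(w_{i+j-1})_{1\le i,j\le d}=x_1\cdots x_d\prod_{i<j}(c_i-c_j)^2\ne0.
\]
Solving for the coefficients of the recurrence, we get $\LL\subseteq\OO$. Hence $\OO=\LL(\mathbf{w})$. By Lemma~\ref{lem:compare}, the model is observable and $\FF=\LL$.

For~(2), use the same lemma to regard $w_1,\ldots,w_d$ as elements of $\FF(\bz)$. Then $x_1,\ldots,x_d$ become algebraically independent elements of $\KK(\bz)$. The symmetric group, acting on coefficients, permutes them transitively. Let $f\in\KK[\bz]$ be the product of the distinct irreducible polynomials along which some $x_i$ has a zero or a pole.

If $f$ is $\omega$-homogeneous, then so is every $x_i$. The $x_i$ have the same $\omega$-degree, since they are conjugate. Lemma~\ref{lem:dim}, applied to $x_1/x_d,\ldots,x_{d-1}/x_d$, gives $\dim\Newt(f)\ge d-1$.

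Let $A_0$ and $B_0$ be the lowest nonzero coefficients of $A$ and $B$ with respect to $u$. From $A=By$, we get
\[
A_0=B_0\,(x_1\cdots x_d)^m.
\]
Let $\pi$ be an irreducible factor of $f$. If no $x_i$ has a pole along $\pi$, then some $x_i$ has a zero, and $\nu_\pi(A_0)\ge m$. Otherwise, let $p\ge1$ be the largest order of a pole. On $\KK(\bz)[u]$, the order $\nu_\pi$ is the least order of a coefficient. Each $x_i^M$ is a $\KK$-linear combination of the coefficients of $y$, so $\nu_\pi(y)\le-Mp$. Therefore $\nu_\pi(B_0)\ge\nu_\pi(B)\ge Mp$, and
\[
\nu_\pi(A_0)\ge Mp-dmp=mp\ge m.
\]
Thus $f^m$ divides $A_0$, and Lemma~\ref{lem:hajos} completes the proof.
\end{proof}

\begin{example}
For fixed $d$, both bounds in Theorem~\ref{thm:rational} have order $m^{d-1}$. For $d=2$, the model has nine monomials, while every rational $\FF$-realization needs at least $m+1$. So Proposition~\ref{prop:one} has no analogue for two states, whatever function of $s$ replaces $2s$. For $m=d$, the model has degree $d^2+d$, and the lower bound is $\binom{2d-1}{d-1}\ge4^{d-1}/d$.
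\end{example}

\begin{remark}
Unlike Corollary~\ref{cor:double}, Theorem~\ref{thm:rational} concerns only expanded expressions: the realization in part~(1) has a short straight-line program. We do not know whether models of bounded degree can force rational $\FF$-realizations of exponential size, or whether observability can be dropped in Proposition~\ref{prop:two}.
\end{remark}

\end{document}
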